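# RETHINKING THE MARGIN THEOREM FOR COMPLEMENTARY ONE-VS-THE-REST LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In complementary label learning (CLL), a classifier is trained from labels that each rule out one class. A known theorem gives the exact logit margins produced by gradient flow on two CLL losses, the complementary one-vs-the-rest loss (COVR) and the negative learning loss (SCL_NL), and shows that their ratio tends to two. Its existing proof solves for the logits of each loss separately and then invokes an asymptotic expansion of the Lambert $W$ function. We give a shorter proof. SCL_NL is the logistic loss of a single log-odds, so both flows reduce to the relation $u+e^u=s$ with $s$ affine in time. Exponentiating this relation gives the exact margins, and taking its logarithm gives the approximate ones. The proof covers the whole theorem and uses nothing about $W$ beyond its definition. It also sharpens the remainders from $O(1)$ to $o(1)$ and extends the limiting ratio to every initialization.

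## 1 INTRODUCTION

A complementary label names a class to which an instance does not belong (Ishida et al., 2017). One way to compare losses for such labels is to ask how fast they push the logit of the excluded class below the largest remaining logit. The main theorem of Anonymous (n.d., Theorem 2) answers this question for COVR and SCL_NL under gradient flow from zero. It consists of two exact formulas, two large-time approximations, and the conclusion that the COVR margin is asymptotically twice the SCL_NL margin.

The original proof (Appendices B.2–B.4 of that paper, Eqs. (47)–(87)) has three stages. It first solves the equations for the COVR logits. It then treats the coupled SCL_NL system by eliminating variables with a zero-sum relation, integrating a second kind of equation, and rearranging the result into Lambert form. Finally, it subtracts the logits and uses a cited expansion of $W$ to cancel the terms linear in time.

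We show that the last two stages can be avoided. Our contributions lie on two levels:

- **Proof level:** One scalar lemma handles both losses, and gives both the exact and the approximate formulas. We never solve for an individual SCL_NL logit, and we need neither the zero-sum relation nor an expansion of $W$.
- **Statement level:** The approximations hold with vanishing additive error, and the ratio tends to two from any initial logits.

## 2 RELATED WORK

**Margins of one-vs-the-rest losses** COVR is the logistic instance of a loss of Ishida et al. (2017), and SCL_NL belongs to the framework of Chou et al. (2020). The theorem proved here is due to Anonymous (n.d.). It adapts a result of Kanai et al. (2023, Theorem 4.5), who found the factor two for ordinary labels, also by first computing every logit. The antiderivative $u+e^u$ already appears in the COVR part of the original proof (Anonymous, n.d., Eq. (51)).

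**Scalar reductions of softmax dynamics** Writing cross-entropy as the logistic loss of a log-sum-exp margin is a known device (Lyu & Li, 2020, Appendix G; Korbit & Zanon, 2026). For cross-entropy with a target uniform on a subset of classes, Zucchet et al. (2026, Appendix C.1) use symmetry to reduce the zero-initialized flow to one equation for the logit gap. When the subset has $K-1$ classes, their equation is the one obeyed by the zero-initialized SCL_NL margin. Xu et al. (2026) obtain a relation equivalent to $u+e^u=s$, and logarithmic growth, for the margin in direct preference optimization. The function $W(e^s)$ is the Wright $\omega$ function (Corless & Jeffrey, 2002). Passing from $g_j$ to $e^{-g_j}$, as we do once below, is the classical Bernoulli substitution; compare Benhaim et al. (2026, Proposition 3.3). We claim none of these devices as new. Our contribution is to combine them so that one calculation proves the entire comparison.

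## 3 PRELIMINARIES

Fix $K\ge2$ classes and a complementary label $\bar y$, and put $m=K-1$. The index $j$ always ranges over the $m$ labels other than $\bar y$. The logistic loss and its derivative are

$$\ell(u)=\log(1+e^{-u}),\qquad \ell'(u)=-\frac1{1+e^u}.\tag{1}$$

For a logit vector $\boldsymbol g\in\mathbb R^K$, the two training losses are

$$\bar\ell_{\mathrm{COVR}}=\ell(-g_{\bar y})+\frac1m\sum_j\ell(g_j),\qquad
\bar\ell_{\mathrm{SCL\_NL}}=-\log\Big(1-\frac{e^{g_{\bar y}}}{\sum_{k=1}^Ke^{g_k}}\Big).\tag{2}$$

They are compared through the complementary logit margin loss

$$\bar\ell_{\mathrm{LM}}(\boldsymbol g)=g_{\bar y}-\max_j g_j .$$

We write $\boldsymbol g^{\mathrm{COVR}}(t)$ and $\boldsymbol g^{\mathrm{SCL\_NL}}(t)$ for the gradient flows $\dot{\boldsymbol g}=-\nabla\bar\ell(\boldsymbol g)$ of the two losses in Eq. (2). Both gradients are smooth and bounded, so the flows exist for all $t\ge0$. For $x>0$, the Lambert function $W(x)$ is the unique $w>0$ with $we^w=x$.

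## 4 THEORETICAL ANALYSIS

### 4.1 A SCALAR LEMMA FOR BOTH LOSSES

By Eq. (1), a variable that descends the logistic loss at rate $c$ satisfies $\dot u=c/(1+e^u)$. The next lemma contains all that we need about such a variable.

**Lemma 1.** *Suppose that $\dot u=c/(1+e^u)$, where $c$ may depend on $t$. Call $s=u+e^u$ the clock of $u$. Then*

$$\dot s=c,\qquad u=s-W(e^s),\qquad u=\log s+o(1)\quad\text{as } s\to\infty .$$

COVR is already a sum of logistic losses. SCL_NL is a single one: with $S=\sum_je^{g_j}$,

$$\bar\ell_{\mathrm{SCL\_NL}}=\log\frac{S+e^{g_{\bar y}}}{S}=\ell(z),\qquad z=\log S-g_{\bar y}.\tag{3}$$

Here $z$ is the log-odds against the complementary label.

### 4.2 MARGINS OF COVR AND SCL_NL

Applying Lemma 1 to $-g_{\bar y}$ and $g_j$ for COVR, and to $z$ for SCL_NL, yields the main result.

**Theorem 1** (Anonymous, n.d., Theorem 2, with $o(1)$ remainders)**.** *Let both flows start at $\boldsymbol g(0)=\mathbf 0$. For every $t\ge0$,*

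$$\bar\ell_{\mathrm{LM}}(\boldsymbol g^{\mathrm{COVR}}(t))=-\frac{K}{K-1}t-2+W(e^{t+1})+W\big(e^{\frac{t}{K-1}+1}\big),\tag{4}$$

$$\bar\ell_{\mathrm{LM}}(\boldsymbol g^{\mathrm{SCL\_NL}}(t))=-\frac{K}{K-1}t-K+1+W\big((K-1)e^{\frac{K}{K-1}t+K-1}\big).\tag{5}$$

*For fixed $K$, as $t\to\infty$,*

$$\bar\ell_{\mathrm{LM}}(\boldsymbol g^{\mathrm{COVR}}(t))=-\log\Big[\Big(\frac{t}{K-1}+1\Big)(t+1)\Big]+o(1),\tag{6}$$

$$\bar\ell_{\mathrm{LM}}(\boldsymbol g^{\mathrm{SCL\_NL}}(t))=-\log\Big[\frac{Kt}{(K-1)^2}+1+\frac{\log(K-1)}{K-1}\Big]+o(1),\tag{7}$$

*and*

$$\lim_{t\to\infty}\frac{\bar\ell_{\mathrm{LM}}(\boldsymbol g^{\mathrm{COVR}}(t))}{\bar\ell_{\mathrm{LM}}(\boldsymbol g^{\mathrm{SCL\_NL}}(t))}=2.\tag{8}$$

The factor two is a count. Each logistic variable grows like $\log t$. The COVR margin is the sum of two such variables, while the SCL_NL margin is one such variable minus a constant. The same count works from any starting point.

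**Proposition 1.** *Eq. (8) holds for arbitrary initial logits, which may differ between the two flows.*

## 5 CONCLUSION

We have derived the exact margins of COVR and SCL_NL, their approximations, and their limiting ratio from the single relation $u+e^u=s$.

Two limitations remain. First, as in the original theorem, the logits of one instance are treated as free variables, so networks with parameters shared across instances are not covered. Second, for a general initialization we obtain the growth rate of the SCL_NL margin, but no closed form.

## REFERENCES

Anonymous. Rethinking one-vs-the-rest loss for instance-dependent complementary label learning. Manuscript under double-blind review, n.d.

Adélie Benhaim, Francis Bach, and Frederik Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

Yu-Ting Chou, Gang Niu, Hsuan-Tien Lin, and Masashi Sugiyama. Unbiased risk estimators can mislead: A case study of learning with complementary labels. International Conference on Machine Learning, pp. 1929–1938, 2020.

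Robert M. Corless and David J. Jeffrey. The Wright $\omega$ function. AISC-Calculemus 2002, LNAI 2385, pp. 76–89, 2002.

Takashi Ishida, Gang Niu, Weihua Hu, and Masashi Sugiyama. Learning from complementary labels. Advances in Neural Information Processing Systems, 30, 2017.

Sekitoshi Kanai, Shin'ya Yamaguchi, Masanori Yamada, Hiroshi Takahashi, Kentaro Ohno, and Yasutoshi Ida. One-vs-the-rest loss to focus on important samples in adversarial training. International Conference on Machine Learning, pp. 15669–15695, 2023.

Mikalai Korbit and Mario Zanon. Fast Gauss-Newton for multiclass cross-entropy. arXiv:2605.06081, 2026.

Kaifeng Lyu and Jian Li. Gradient descent maximizes the margin of homogeneous neural networks. International Conference on Learning Representations, 2020. arXiv:1906.05890.

Xingzi Xu, Mehmet Saygin Seyfioglu, and Karim Bouyarmane. Margin dynamics for large language model alignment. arXiv:2611.21766, 2026.

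Nicolas Zucchet, Hyun Dong Lee, and Scott Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

## APPENDIX

Appendices A.1 and A.2 form the complete proof of the main theorem. Appendix A.3 treats arbitrary initializations. Appendix B records two by-products that the proofs do not use.

## A PROOFS

### A.1 PROOF OF LEMMA 1

*Proof.* Differentiating $s=u+e^u$ gives $\dot s=(1+e^u)\dot u=c$. Exponentiating it gives $e^s=e^ue^{e^u}$, so $W(e^s)=e^u=s-u$. Taking its logarithm, for $s>0$, gives

$$\log s=u+\log(1+ue^{-u}).\tag{9}$$

Since $s\to\infty$ forces $u\to\infty$, the last term tends to zero. □

### A.2 PROOF OF THEOREM 1

*Proof.* **COVR.** By Eqs. (1) and (2), Lemma 1 applies to $-g_{\bar y}$ with $c=1$ and to each $g_j$ with $c=1/m$. These variables start at $0$, so their clocks are $s_1=t+1$ and $s_2=t/m+1$. Hence

$$\bar\ell_{\mathrm{LM}}=-s_1-s_2+W(e^{s_1})+W(e^{s_2})=-\log(s_1s_2)+o(1).$$

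These are Eqs. (4) and (6).

**SCL_NL.** By Eq. (3), the flow is $\dot{\boldsymbol g}=\nabla z/(1+e^z)$, where $\nabla z$ has entry $-1$ at $\bar y$ and entry $e^{g_j}/S$ at $j$. The chain rule gives

$$\dot z=\frac{c}{1+e^z},\qquad c=\|\nabla z\|^2=1+\sum_j\Big(\frac{e^{g_j}}S\Big)^2.\tag{10}$$

The $g_j$ start equal and stay equal, because $\frac{d}{dt}e^{-g_j}=-1/[S(1+e^z)]$ does not depend on $j$. Thus $c=1+1/m=K/m$ and $\bar\ell_{\mathrm{LM}}=\log m-z$. Since $z(0)=\log m$, the clock of $z$ is $s_3=Kt/m+m+\log m$, and Lemma 1 gives

$$\bar\ell_{\mathrm{LM}}=\log m-s_3+W(e^{s_3})=-\log(s_3/m)+o(1).$$

These are Eqs. (5) and (7).

The right sides of Eqs. (6) and (7) are $-2\log t+O(1)$ and $-\log t+O(1)$, which gives Eq. (8). □

### A.3 PROOF OF PROPOSITION 1

*Proof.* For COVR, changing the initialization adds a constant to each clock. By Lemma 1, $-g_{\bar y}$ and every $g_j$ are still $\log t+O(1)$, so $\bar\ell_{\mathrm{LM}}=-2\log t+O(1)$.

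For SCL_NL, Eq. (10) holds for every initialization. The positive numbers $e^{g_j}/S$ sum to one, so $1\le c\le2$. The clock $s$ of $z$ therefore lies between $s(0)+t$ and $s(0)+2t$, and Lemma 1 gives $z=\log t+O(1)$. Moreover,

$$\bar\ell_{\mathrm{LM}}+z=\log S-\max_jg_j\in[0,\log m].$$

Hence $\bar\ell_{\mathrm{LM}}=-\log t+O(1)$, and the ratio tends to two. □

## B TWO BY-PRODUCTS

**Explicit remainders** If $s=u+e^u\ge1$, then $u\ge0$ and $e^u\le s\le2e^u$. Eq. (9) then gives

$$0\le\log s-u\le ue^{-u}\le\varepsilon(s),\qquad \varepsilon(s)=\frac{2\log s}{s}.$$

The three clocks in Appendix A.2 are at least $1$. So for every $t\ge0$, the remainder in Eq. (6) lies in $[0,\varepsilon(s_1)+\varepsilon(s_2)]$, and the remainder in Eq. (7) lies in $[0,\varepsilon(s_3)]$.

**Pointwise comparison of the losses** Eq. (3) also gives a short proof of Theorem 1 of Anonymous (n.d.), which states that $0\le\bar\ell_{\mathrm{SCL\_NL}}\le\bar\ell_{\mathrm{COVR}}$ and that both losses vanish as $g_{\bar y}\to-\infty$ and all $g_j\to+\infty$. For each $j$ we have $z\ge g_j-g_{\bar y}$. Since $\ell$ is decreasing and $1+ab\le(1+a)(1+b)$ for $a,b\ge0$,

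$$0\le\ell(z)\le\ell(g_j-g_{\bar y})\le\ell(-g_{\bar y})+\ell(g_j).$$

Averaging over $j$ proves the inequality. The limits follow because $\ell(u)\to0$ as $u\to\infty$.
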